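\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tk}{\widetilde{\kappa}}
\newcommand{\ii}{\mathrm{i}}

\title[A dimension-free Gaussian coupling under strong mixing]{A dimension-free Gaussian coupling under strong mixing, with an application to local empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a Gaussian coupling inequality for a sum of $n$ centred, strongly mixing vectors in the unit ball of a Hilbert space. Given a block length $L$ and $M\ge n$ directions, the sum can be coupled with a Gaussian vector of the same covariance so that the two differ by at most $CL(\log M)^C$ in all these directions, outside an event of probability at most $C(n/L)\sum_{j\ge1}\alpha(jL)+C/M$. The constant is absolute. The sequence need not be stationary, and its covariance may be degenerate. As an application, we approximate local empirical processes, built from kernels and functions of bounded variation, uniformly over the evaluation point, the function and the bandwidth $h$. For a scalar covariate, and up to powers of $\log n$, the error is $(nh)^{-1/2}$ under exponential mixing and $n^{1/(a+1)}(nh)^{-1/2}$ when $\alpha(i)=O(i^{-a})$ with $a>1$. The exponent $1/(a+1)$ cannot be improved.
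\end{abstract}

\maketitle

\section{Introduction}

In this paper, we construct a Gaussian coupling for sums of bounded, strongly mixing vectors. Our starting point is Alvarez and Pinto \cite{AP}, who study the local averages $\frac1{nh}\sum_i\mathbf 1\{|X_i-x|\le h\}f(Z_i)$ for possibly nonstationary data with exponentially decaying $\alpha$-mixing coefficients. They seek an error bound that is uniform over $x$, $h$ and $f$, as a step towards inference with data-driven bandwidths. They point to couplings as the next ingredient, since inference requires the distribution of the error. For iid scalar data and $f=1$, the construction of Koml\'os, Major and Tusn\'ady \cite{KMT} approximates the normalised process within $\log n/\sqrt{nh}$, at all points and bandwidths at once; see also \cite{Rio94}. We show that this remains true, up to a power of the logarithm, under the dependence assumptions of \cite{AP}. We also find the optimal exponent under polynomial mixing.

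Both facts follow from one inequality in Hilbert space. For every block length $L$, a sum of $n$ centred vectors of norm at most one is Gaussian up to an error of $L$ times a logarithmic factor, in each of polynomially many prescribed directions. The probability of failure is of order $(n/L)\sum_j\alpha(jL)$, plus an arbitrary negative power of $n$. The mixing term is multiplied neither by the dimension nor by the number of directions. We then apply the inequality to empirical processes indexed by boxes, and through these to local empirical processes.

The closest result we know is due to Dedecker, Merlev\`ede and Rio \cite{DMR14}. For stationary sequences with $\beta(i)=O(i^{-a})$ and $1<a\le2$, they approximate the unnormalised empirical distribution function within $n^{1/(a+1)}$ up to logarithms, and show that this exponent is optimal. Our result differs in three ways. First, it needs only $\alpha$-mixing and no stationarity. Under $\alpha$-mixing, blocks cannot be replaced by independent copies, and the classical approximation of Berkes and Philipp \cite{BP} gains only a logarithm over $n^{1/2}$; see \cite{DKMW} for recent work on weak convergence. Second, the exponent $1/(a+1)$ is reached for every $a>1$, so the error does not stop at $n^{1/3}$. Third, our inequality concerns arbitrary bounded vectors, of which distribution functions are one example.

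For strongly mixing sums in a fixed dimension, the exponents in \cite{MR12,DMR23} and, without stationarity, in \cite{Haf} are no smaller than $1/4$. Smaller exponents are known under more structure, notably for functions of iid innovations \cite{BLW,LW}. Several of these papers construct one Gaussian process for all sample sizes, whereas we fix $n$ and match the covariance of the sample. Yurinskii-type couplings \cite{CMU} allow dependence and a growing dimension, but their errors grow polynomially with the number of summands. For independent bounded vectors, Eldan, Mikulincer and Zhai \cite{EMZ} obtain a Wasserstein bound that amounts to a logarithmic error on average over the coordinates.

Section \ref{sec_main} states the coupling inequality, Section \ref{sec_app} applies it, and Section \ref{sec_conc} lists what is left open. The proofs are in the appendices.

\section{A coupling inequality under strong mixing}\label{sec_main}

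For random elements $\xi_1,\dots,\xi_n$, the mixing coefficients are
$$\alpha(k)\coloneqq\sup_t\ \sup_{A\in\sigma(\xi_i:\,i\le t),\ B\in\sigma(\xi_i:\,i\ge t+k)}|\Pp[A\cap B]-\Pp[A]\Pp[B]|,$$
so that $\alpha(k)=0$ for $k\ge n$. All couplings are constructed on an extension of the probability space.

\begin{theorem}\label{thm_main}
There is an absolute constant $C$ with the following property. Let $v_1,\dots,v_n$ be centred random vectors in a separable real Hilbert space, with $|v_i|\le1$ and mixing coefficients $\alpha(\cdot)$. Let $\Theta$ be a finite subset of the unit ball, let $M\ge\max\{n,|\Theta|,3\}$, and let $L\in\{1,\dots,n\}$. Then $S=\sum_iv_i$ can be coupled with a centred Gaussian vector $G$ of the same covariance so that
\begin{equation}\label{eq_main}
\Pp\Big[\max_{\theta\in\Theta}|\langle\theta,S-G\rangle|>CL(\log M)^C\Big]\le C\bigg(\frac nL\sum_{j\ge1}\alpha(jL)+\frac1M\bigg).
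\end{equation}
\end{theorem}

The proof is given in Appendix \ref{app_main}. It borrows the local expansions of Tikhomirov \cite{Tik} and Heinrich \cite{Hei}, the cumulant form of Stein's identity \cite{Bar}, and the covariance inequality of Dehling and Philipp \cite{DP}. The idea of expanding the velocity of a Gaussian interpolation in Hermite polynomials comes from \cite{Bon,FK}.

Two further steps are needed. We correct the law of $S$ by a small signed term, after which Stein's identity holds almost exactly (Lemma \ref{lem_stein}). This is why the mixing remainder in \eqref{eq_main} is paid only once. We also bound the local cumulants of $S$ in terms of its actual covariance, by repeatedly halving the rank of a projection (Lemma \ref{lem_tensor}). This takes the place of stationarity and nondegeneracy.

\begin{remark}[Partial sums]
After increasing $C$, \eqref{eq_main} holds simultaneously for all partial sums, with a Gaussian process of matching covariance. Indeed, let $e(i)$ be the indicator vector of the dyadic intervals of integers, of length at most $n$, that contain $i$. Then $\mathbf 1\{i\le k\}=\langle e(i),c_k\rangle$ with $|e(i)|^2,|c_k|^2\le1+\log_2n$. Apply the theorem, after normalising, to the vectors $v_i\otimes e(i)$ and the directions $\theta\otimes c_k$.
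\end{remark}

\begin{remark}[Unbounded vectors]
Suppose $v_i=v_i'+v_i''$, where both parts are centred, square-integrable functions of $v_i$ and $|v_i'|\le T$. Couple $S'=\sum_i v_i'$ with $G'$, and complete $G'$ to a Gaussian pair $(G',G'')$ with the covariance of $(S',S'')$. By Chebyshev's inequality, for any $x>0$, \eqref{eq_main} holds with threshold $CTL(\log M)^C+2x$ and an additional probability $2\E|S''|^2/x^2$.
\end{remark}

\section{Application: local empirical processes}\label{sec_app}

A box in $\R^p$ is a product of arbitrary intervals. Let $\mathcal V_p$ be the set of pointwise limits of sequences of finite sums $\sum_jc_j\mathbf 1_{A_j}$, where the $A_j$ are boxes and $\sum_j|c_j|\le1$. Every monotone function from $\R$ to $[0,1]$ lies in $\mathcal V_1$, so every function of bounded variation lies in a multiple of $\mathcal V_1$. These classes are stable under translations, dilations and tensor products.

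Let $W_i\in\R^p$, and let $Y_i$ take values in the unit ball of a separable real Hilbert space. Define
$$\mathbb S(g,\theta)\coloneqq\sum_{i=1}^n\big(g(W_i)\langle\theta,Y_i\rangle-\E[g(W_i)\langle\theta,Y_i\rangle]\big).$$
The choice $Y_i=\theta=1$ gives the usual unnormalised empirical process.

\begin{theorem}\label{thm_box}
Let $\{(W_i,Y_i)\}_{i=1}^n$ have mixing coefficients $\alpha(\cdot)$, and let $\Theta,M,L,C$ be as in Theorem \ref{thm_main}. There are a centred Gaussian process $\mathbb B$ with the covariance of $\mathbb S$ and a random variable $\Delta$ such that $|\mathbb S(g,\theta)-\mathbb B(g,\theta)|\le\Delta$ almost surely for each $g\in\mathcal V_p$ and $\theta\in\Theta$, and
$$\Pp\big[\Delta>C_pL(\log M)^{C+p}\big]\le C_p\bigg(\frac nL\sum_{j\ge1}\alpha(jL)+\frac1M\bigg),$$
where $C_p$ depends only on $p$.
\end{theorem}

Now let $X_i\in\R^k$, let $Z_i$ take values in a measurable space, and let $\alpha(\cdot)$ refer to $\{(X_i,Z_i)\}$. For a kernel $K\in\mathcal V_k$, the local empirical process is
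$$S_n(x,f;h)\coloneqq\frac1{\sqrt{nh^k}}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big)f(Z_i).$$
Fix a measurable map $T$ into $\R^{p-k}$ and a measurable map $\phi$ into the unit ball of the Hilbert space. Let $\mathcal F$ consist of the functions
\begin{equation}\label{eq_class}
f(z)=g(T(z))\,\langle\theta,\phi(z)\rangle,\qquad g\in\mathcal V_{p-k},\ \theta\in\Theta.
\end{equation}
The maps and the set $\Theta$ may change with $n$. Suprema below are taken over arbitrary countable sets of indices.

\begin{corollary}\label{cor_local}
Let $M\ge\max\{n,|\Theta|,3\}$. In each of the following cases there is a centred Gaussian process $B_n$, with the covariance of $S_n$, such that
$$\Pp\Big[\sup_{x\in\R^k,\ h>0,\ f\in\mathcal F}\sqrt{nh^k}\,\big|S_n(x,f;h)-\E S_n(x,f;h)-B_n(x,f;h)\big|>r_n\Big]\le\pi_n.$$
\begin{enumerate}
\item If $\alpha(i)\le e^{-2ci}$ with $c>0$, one may take $r_n=D(\log M)^{C+p+1}$ and $\pi_n=D/M$, where $D=D(c,p)$.
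\item If $\alpha(i)\le Ai^{-a}$ with $a>1$, and $\beta\in(0,1)$, one may take $r_n=D(n/\beta)^{1/(a+1)}(\log M)^{C+p}$ and $\pi_n=D(\beta+1/M)$, where $D=D(A,a,p)$.
\end{enumerate}
\end{corollary}

This is Theorem \ref{thm_box} with $W_i=(X_i,T(Z_i))$ and $Y_i=\phi(Z_i)$. The block length is $n\wedge\lceil c^{-1}\log M\rceil$ in the first case and $n\wedge\lceil(n/\beta)^{1/(a+1)}\rceil$ in the second. No density is required, and the law of the data may vary arbitrarily with $i$.

If $|\Theta|$ grows polynomially, the approximation error vanishes uniformly over all bandwidths for which $nh^k$ exceeds a suitable power of $\log n$ in the first case, and $n^{2/(a+1)}$ times such a power in the second. The latter range is optimal up to logarithms, even for a single bandwidth.

\begin{proposition}\label{prop_lower}
Let $k=1$ and $K=\mathbf 1_{[-1,1]}$. For every $a>1$ and $n$, there are $X_1,\dots,X_n$, each uniform on $[0,1]$, with $\alpha(i)\le i^{-a}$ and the following property. For every $h>0$ and every coupling with a centred Gaussian process $B_n$ of matching covariance,
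$$\Pp\bigg[\sup_{x\in\mathbb Q}|S_n(x,1;h)-\E S_n(x,1;h)-B_n(x,1;h)|\ge\frac{\lfloor n^{1/(a+1)}\rfloor}{2\sqrt{nh}}\bigg]\ge\frac15.$$
\end{proposition}

Corollary \ref{cor_local} reduces maximal inequalities to Gaussian calculations. For instance, when pairs of observations have bounded densities, it yields in probability the iid rate of Einmahl and Mason \cite{EM}, with no additional logarithm and under polynomial mixing.

\begin{corollary}\label{cor_EM}
Let $K=\mathbf 1_{[-1,1]}$ and $X_i\in[0,1]$. Suppose that the $X_i$ and the pairs $(X_i,X_j)$, $i\ne j$, have uniformly bounded densities, and that $\alpha(i)\le Ai^{-a}$ with $a\ge2$. Then, with $a_n=n^{-(a-1)/(a+1)}(\log n)^{2C+4}$,
$$\sup_{x\in\R,\ a_n\le h\le1}\frac{|S_n(x,1;h)-\E S_n(x,1;h)|}{\sqrt{\log(e/h)}}=O_{\Pp}(1).$$
\end{corollary}

\begin{remark}[Critical values]
Consider indices with $h\ge h_0$ at which the standard deviation $\sigma$ of $S_n$ is at least $\sigma_0>0$. Put $T_n=\sup|S_n-\E S_n|/\sigma$ and $T_n^*=\sup|B_n|/\sigma$. By \cite[Corollary 2.1]{CCK}, $\Pp[|T_n^*-t|\le\epsilon]\le4\epsilon(1+\E T_n^*)$ for all $t$ and $\epsilon>0$. Hence
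$$\sup_t|\Pp[T_n\le t]-\Pp[T_n^*\le t]|\le\pi_n+\frac{4r_n(1+\E T_n^*)}{\sigma_0\sqrt{nh_0^k}}.$$
Since the supremum includes $h$, these critical values remain valid for any data-driven bandwidth in the index set.
\end{remark}

\begin{remark}[The function class]
In \cite{AP} the size of $\mathcal F$ is measured by uniform covering numbers. Polynomial covering numbers cannot give the rates above. Euclidean balls form a VC class, and for them the coupling error is at least a power of $n$ even for iid uniform data in the plane \cite{Beck}. Some structure such as \eqref{eq_class} is therefore needed. We do not use the inequality of \cite{AP}.
\end{remark}

\section{Concluding remarks}\label{sec_conc}

For sums of norm-bounded vectors, strong mixing costs a block length in the error of the Gaussian coupling and one remainder term in its probability, whatever the dimension and the covariance. For the local empirical processes of Section \ref{sec_app}, this gives the optimal power of $n$ at every polynomial mixing rate $a>1$. The class \eqref{eq_class} covers, up to constant factors, the scores of local polynomial quantile regression at the true conditional quantiles, jointly over quantile levels, when the conditional law is continuous and the kernel is a product of compactly supported functions of bounded variation: take $T$ to be the conditional rank of the response.

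We have not optimised the power of the logarithm, and our proof gives a large one. Feasible confidence bands also require an estimate of the covariance and control of the bias and of the linearisation error, which we do not treat.

\appendix

\section{Proof of Theorem \ref{thm_main}}\label{app_main}

\subsection*{Reductions and notation}
By projecting on the span of $\Theta$, we may work in $\R^d$ with $d\le M$. The other coordinates of $G$ are drawn afterwards from their conditional law. We add an orthonormal basis to $\Theta$, so that $\|x\|_\Theta\coloneqq\max_\theta|\langle\theta,x\rangle|$ is a norm and $|\Theta|\le2M$.

Cut $\{1,\dots,n\}$ into $m=\lceil n/L\rceil$ consecutive blocks of length $L$, the last possibly shorter. Let $u_1,\dots,u_m$ be the block sums divided by $L$, so $|u_i|\le1$. Put
$$\eta=\sum_{j\ge1}\alpha(jL)+M^{-2},\qquad\delta=m\eta.$$
The mixing coefficients $\alpha_j$ of $(u_i)$ satisfy $\sum_{j\ge2}\alpha_j\le\eta$. From now on $S=\sum_iu_i$, with covariance $\Sigma$, and $C$ is an absolute constant that may change from line to line. We must couple $S$ with $N(0,\Sigma)$ within $(\log M)^C$ outside an event of probability $C\delta$. We may assume that $M$ is larger, and $\delta$ smaller, than suitable absolute constants. Set
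$$\ell=\log M,\qquad R=\lceil\ell^2\rceil,\qquad\epsilon=\ell^{-20},\qquad q=10R^2.$$
A quantity is \emph{negligible} if it is at most $M^Ce^{-R}$ in modulus. Such a quantity is $o(\eta)$.

For an interval of integers $J$ we write $u_J=\sum_{i\in J}u_i$, and likewise for other sequences. Tensors carry the Euclidean norm $|\cdot|$, square brackets after a tensor denote contraction, and $\|\cdot\|_r$ is the $L^r$ norm. The inequality of \cite{DP} states that, if $\xi$ and $\zeta$ are bounded Hilbert-valued functions of $(u_i)_{i\le t}$ and $(u_i)_{i\ge t+j}$, then
\begin{equation}\label{eq_DP}
|\E\langle\xi,\zeta\rangle-\langle\E\xi,\E\zeta\rangle|\le10\,\alpha_j\|\xi\|_\infty\|\zeta\|_\infty.
\end{equation}
We write $Z$ for a standard Gaussian vector and $H_r(Z)$ for its Hermite tensors. We use that $\E\langle A,H_r(Z)\rangle^2\le r!|A|^2$, with equality for symmetric $A$, and that $\|P(Z)\|_t\le(t-1)^{r/2}\|P(Z)\|_2$ for $t\ge2$ and polynomials $P$ of degree at most $r$ \cite[Chapters 3 and 5]{Jan}.

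\subsection*{Local cumulants}
Given random variables, each attached to a time, split their set of times into maximal runs of consecutive integers. Define $\tE$ of their product by multiplying the variables within each run, taking expectations, and multiplying over runs. This is multilinear. Let $\tk$ be the cumulants obtained from $\tE$ by the usual moment--cumulant formula.

Call a tuple of times \emph{connected} if it forms a single run. If it does not, $\tE$ factorises across a missing time for every subtuple, so $\tk$ vanishes. The moment--cumulant formula also gives $|\tk(u_{i_1},\dots,u_{i_r})|\le r^{2r}$. Define
$$\psi_J(z)=\sum_{r=1}^R\frac1{r!}\sum_{i_1,\dots,i_r\in J}\langle\tk(u_{i_1},\dots,u_{i_r}),z^{\otimes r}\rangle,\qquad\psi=\psi_{(0,m]}=\sum_{r=2}^R\frac{\langle\kappa_r,z^{\otimes r}\rangle}{r!},$$
with $\kappa_r$ symmetric. As formal series, $e^{\psi_J(z)}$ and $\tE e^{\langle z,u_J\rangle}$ agree up to degree $R$. By \eqref{eq_DP},
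\begin{equation}\label{eq_k2}
\|\kappa_2-\Sigma\|_{\mathrm{op}}\le20\delta\le1.
\end{equation}

Call a part of the sum defining $\psi$ \emph{anchored} if all its nonzero terms involve one given time. There are at most $(2r)^r$ connected $r$-tuples through a given time. So an anchored polynomial $P$ has coefficients of norm at most $\ell^{7r}$ in degree $r$, and $e^P$ has coefficients of norm at most $\ell^{8r}$. We write $[e^P]$ for the truncation of $e^P$ at degree $R$.

\subsection*{An algebra of distributions}
We multiply compactly supported distributions on $\R^d$ by convolution, and identify a polynomial $P$ with the distribution $g\mapsto P(\partial)g(0)$. A \emph{test function of order $t$} is a smooth $g$ with $|\nabla^rg|\le\epsilon^r$ everywhere for $0\le r\le t$. Let $\|\nu\|_{(t)}$ be the supremum of $|\nu(g)|$ over these functions. It is nonincreasing in $t$, and
\begin{equation}\label{eq_sub}
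\|\nu\nu'\|_{(t+t')}\le\|\nu\|_{(t)}\|\nu'\|_{(t')}.
\end{equation}
Indeed, if $g$ has order $t+t'$, $r\le t$ and $|A|\le1$, then every translate of $\epsilon^{-r}\langle A,\nabla^rg\rangle$ has order $t'$.

A polynomial of degree at most $t$ with coefficients $P_r$ satisfies $\|P\|_{(t)}\le\sum_r\epsilon^r|P_r|$. Hence, for anchored polynomials,
\begin{equation}\label{eq_anch}
\|[e^{P_1}]\|_{(R)}\le2,\qquad\|[e^{P_1}][e^{P_2}]-[e^{P_3}][e^{P_4}]\|_{(2R)}\le e^{-R}\quad\text{if }P_1+P_2=P_3+P_4,
\end{equation}
since the last difference has no terms of degree $R$ or less. Let $\mu_J$ be the law of $u_J$.

\begin{lemma}\label{lem_step}
If $J'$ is the interval $J$ with one endpoint removed, then
$$\|\mu_J-[e^{\psi_J-\psi_{J'}}]\mu_{J'}\|_{(R+1)}\le\eta.$$
This does not require the $u_i$ to be centred.
\end{lemma}

\begin{proof}
By time reversal, we may take $J=(j,k]$ and $J'=(j,k-1]$. Put $\Lambda=[e^{\psi_J-\psi_{J'}}]$, $k_0=\max\{j,k-R-1\}$, $X=u_{(j,k_0]}$ and $U=u_{(k_0,k-1]}$, so $|U|\le R$. Let $P_r$ be the random coefficients of the series $e^{\langle z,U\rangle}(e^{\langle z,u_k\rangle}-\Lambda(z))$. For a test function $g$ of order $R+1$, Taylor's formula at $X$ gives
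$$g(X+U+u_k)-\Lambda(\partial)g(X+U)=\sum_{r=1}^R\langle P_r,\nabla^rg(X)\rangle+\text{negligible}.$$

Attach the time $k_0$ to $\nabla^rg(X)$. We claim that each term of the sum has $\tE$-expectation zero. If $k_0=j$, then $X=0$ and this is the definition of $\Lambda$. Otherwise, let $\chi$ be a coordinate of $\nabla^rg(X)$. For $\xi=\langle z,U\rangle$ or $\xi=\langle z,U+u_k\rangle$ we have the formal identity
$$\tE[\chi e^\xi]=\tE[e^\xi]\sum_{r\ge0}\frac1{r!}\,\tk(\chi,\underbrace{\xi,\dots,\xi}_{r}).$$
A connected tuple containing $k_0$ and $k$ has at least $R+1$ entries after $k_0$. So, up to degree $R$, the last sum is the same for both choices of $\xi$, and the ratio of the two series $\tE e^\xi$ is $\Lambda$. This proves the claim.

Finally, $\langle P_r,\nabla^rg(X)\rangle$ is a sum of terms $\langle A\otimes u_{i_1}\otimes\dots\otimes u_{i_t},\nabla^rg(X)\rangle$ with $t\le r$, deterministic $A$, and $\sum|A|\le\ell^{9r}$. In such a term, if there are several runs, replace the tensor product over the last run by its mean. By \eqref{eq_DP}, this changes the expectation by at most $10\eta|A|\epsilon^r$. At most $r$ replacements turn $\E$ into $\tE$. The total error is at most $\sum_r10r\eta(\ell^9\epsilon)^r\le\eta/2$.
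\end{proof}

\begin{lemma}\label{lem_fourier}
Let $\xi_i$ be a real function of $u_i$ with $|\xi_i|\le\epsilon$. If $\E|\xi_{J'}|\le1/4$ for all initial segments $J'$ of an interval $J$, then
$$\Big|\log\E e^{\ii\xi_J}-\sum_{r=1}^R\frac{\ii^r}{r!}\tk(\underbrace{\xi_J,\dots,\xi_J}_{r})\Big|\le C|J|\eta.$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem_step} to the scalars $\xi_i/\epsilon$, with test functions $\cos\epsilon x$ and $\sin\epsilon x$. All the numbers $\E e^{\ii\xi_{J'}}$ lie within $1/4$ of $1$. So the ratio of two successive ones is $e^{P(\ii\epsilon)}+O(\eta)$, where $P$ is the anchored increment of the cumulant polynomial and $|P(\ii\epsilon)|\le2\ell^7\epsilon$. Take logarithms and add.
\end{proof}

Let $D_l$ denote multiplication of a distribution by the coordinate $x_l$. It obeys Leibniz's rule for convolution, and acts on polynomials as $\partial/\partial z_l$.

\begin{lemma}\label{lem_stein}
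There is a compactly supported distribution $\nu$ such that $\|\nu-\mu_{(0,m]}\|_{(q)}\le12\delta$ and $\|D_l\nu-(D_l\psi)\nu\|_{(q)}$ is negligible for each $l$.
\end{lemma}

\begin{proof}
For $0\le j\le k\le m$, consider the anchored polynomials
$$\psi_k=\psi_{(0,k]}-\psi_{(0,k-1]}\quad(k\ge1),\qquad\gamma_{jk}=\psi_{(0,k]}-\psi_{(0,j]}-\psi_{(j,k]}.$$
Let $N$ be the upper triangular matrix with entries $N_{jk}=[e^{\gamma_{jk}}]\mu_{(j,k]}$. Thus $N_{jj}=1$ and $N_{0m}=\mu_{(0,m]}$. Let $\Lambda$ be the matrix whose only nonzero entries are $\Lambda_{k-1,k}=\Lambda_k\coloneqq[e^{\psi_k}]$. Define strictly upper triangular matrices $\mathcal E$ and $\mathcal E'$ by
$$N(I-\Lambda)=I+\mathcal E,\qquad(I-\Lambda)N=I+\mathcal E'.$$
For $j<k$, we have $\mathcal E_{jk}=N_{jk}-N_{j,k-1}\Lambda_k$ and $\mathcal E'_{jk}=N_{jk}-\Lambda_{j+1}N_{j+1,k}$. Moreover,
$$\gamma_{jk}+(\psi_{(j,k]}-\psi_{(j,k-1]})=\gamma_{j,k-1}+\psi_k,\qquad\gamma_{jk}+(\psi_{(j,k]}-\psi_{(j+1,k]})=\gamma_{j+1,k}+\psi_{j+1}.$$
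By Lemma \ref{lem_step}, \eqref{eq_sub} and \eqref{eq_anch}, every entry of $\mathcal E$ and $\mathcal E'$ therefore has $\|\cdot\|_{(2R+1)}$ at most $3\eta$.

Since $\mathcal EN=N\mathcal E'$, we may put
$$\bar N=\sum_{i=0}^{R-1}(-\mathcal E)^iN=N\sum_{i=0}^{R-1}(-\mathcal E')^i,\qquad\nu=\bar N_{0m}.$$
In the norm of order $R(2R+1)$, the entries in a row of $\mathcal E^i$ or $(\mathcal E')^i$, $i\le R$, have norms summing to at most $(3\delta)^i$. So the entries of $\bar N-N$ have norm at most $12\delta$, which proves the first assertion. Also,
\begin{equation}\label{eq_inv}
\bar N(I-\Lambda)=I-(-\mathcal E)^R,\qquad(I-\Lambda)\bar N=I-(-\mathcal E')^R,
\end{equation}
and both remainders have negligible entries in that norm.

These entries remain negligible after applying $D_l$. To see this, note that they are supported in the ball of radius $m$. Clip the identity function at $\pm(m+2+q^2/\epsilon)$, and convolve it with $q$ uniform densities on $[-q/\epsilon,q/\epsilon]$ and an even mollifier on $[-1,1]$. The resulting function $h$ equals the identity on $[-m-1,m+1]$, and $|h^{(r)}|\le2M(\epsilon/q)^r$ for $r\le q$. If $g$ is a test function of order $t\le q$, then so is $h(x_l)g(x)/(6M)$. Thus $D_l$ increases the norms in question by a factor of at most $6M$.

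Write $\approx$ for equality up to a term with negligible $\|\cdot\|_{(q)}$. Each product below has total order at most $2R(2R+1)+2R\le q$, so \eqref{eq_sub} applies. By \eqref{eq_inv},
$$\bar N_{0k}\bar N_{km}\approx\bar N_{0,k-1}\Lambda_k\bar N_{km}\approx\bar N_{0,k-1}\bar N_{k-1,m},$$
and so all these products are $\approx\nu$. Now apply $D_l$ to the first identity in \eqref{eq_inv}, multiply on the right by $\bar N$, and use the second identity. This gives $D_l\bar N\approx\bar N(D_l\Lambda)\bar N$. The polynomial $D_l\Lambda_k-(D_l\psi_k)\Lambda_k$ has no terms of degree below $R$, so its norm of order $2R$ is negligible. Therefore
$$D_l\nu\approx\sum_{k=1}^m(D_l\psi_k)\,\bar N_{0,k-1}\Lambda_k\bar N_{km}\approx(D_l\psi)\nu.\qedhere$$
\end{proof}

We next bound $\kappa_r$ in terms of $\Sigma$. The difficulty is that $\Sigma$ can be much smaller than $\sum_i\operatorname{Cov}(u_i)$ in some directions. We begin with scalars.

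\begin{lemma}\label{lem_scalar}
Let $V\ge1$. Let $y_i,w_i,x_i$ be real functions of $u_i$ bounded by $1$, with $y_i$ centred, and let $y,w,x$ be their sums over $(0,m]$. Let $I_1,I_2,\dots$ partition $(0,m]$ into consecutive intervals. Suppose that $\|y\|_2^2\le V$, that $\sum_k\|w_{I_k}\|_2^2\le6V$, and that $\|w_J\|_2,\|x_J\|_2\le4$ for every initial segment $J$ of every $I_k$. Then, for $3\le r\le R$,
$$|\tk(y,w,\underbrace{x,\dots,x}_{r-2})|\le\ell^{Cr}V.$$
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Put $b=100R\sqrt V$. We show that, for every interval $J$,
\begin{equation}\label{eq_tail}
\E(|y_J|-b)_+\le\ell^C|J|\eta.
\end{equation}
The arguments are those of Ottaviani and Hoffmann-J\o rgensen. Split $y$ into the sums before, over and after $J$. By \eqref{eq_DP}, the cross terms in its variance total at most $4+20\delta$ in modulus. So $\|y_J\|_2^2\le6V$ and $\Pp[|y_J|>10\sqrt V]\le0.06$ for all intervals $J$.

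Let $A_i$ be the event that the partial sums over an interval $J'$ first exceed $21\sqrt V$ in modulus at time $i$. If in addition $|y_{J'\cap[i+2,m]}|\le10\sqrt V$, then $|y_{J'}|>10\sqrt V$. Hence $\sum_i(0.94\,\Pp[A_i]-\eta)\le0.06$, which gives $\sum_i\Pp[A_i]\le1/e$.

Cut $J$ into groups of length $g$, the last possibly shorter. Let $\pi(t)$ be the probability that some partial sum ending at the end of a group exceeds $t$ in modulus. Stopping at the first such group and skipping the next one gives
$$\pi(t+2g+21\sqrt V)\le\pi(t)/e+\lceil|J|/g\rceil\eta,\qquad t\ge0.$$
For $b\le t\le|J|$, take $g=\lfloor t/(3R)\rfloor\ge21\sqrt V$ and iterate $R$ times. We get $\Pp[|y_J|>t]\le e^{-R}+CR|J|\eta/t$. Integrating over $t$ proves \eqref{eq_tail}.

\emph{Step 2: one interval.} Let $I_k'$ and $I_k''$ be $I_k$ enlarged on both sides by $R$ and by $R+1$ times, within $(0,m]$. Put
$$Y_k=y_{I_k''},\qquad\zeta_k(t_2,t_3)=\exp\big(\ii t_2w_{I_k}+\ii t_3x_{I_k'}\big),\qquad\tau_k=|I_k''|\eta.$$
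Let $F_k(t_1,t_2,t_3)$ be the formal series $\log\tE[e^{\ii t_1Y_k}\zeta_k(t_2,t_3)]$, truncated at total degree $R$. Fix $t_2,t_3\in[-\epsilon/3,\epsilon/3]$ and put $t_*=\epsilon/(3b)$. For $t_1\in[-t_*,t_*]$, Lemma \ref{lem_fourier} applies on $I_k''$, since the partial sums in the exponent have $L^2$ norm at most $CR\epsilon$.

Let $Y_k'$ be $Y_k$ clipped to $[-b,b]$, and let $h(t_1)=\log\E[e^{\ii t_1Y_k'}\zeta_k]$. By Lemma \ref{lem_fourier} and \eqref{eq_tail}, $|F_k-h|\le\ell^C\tau_k$ on $[-t_*,t_*]$. The function $h$ is analytic and bounded by $1$ on the complex disc of radius $3t_*$. So on $[-t_*,t_*]$ it is within $3^{-R}$ of its Taylor polynomial of degree $R$.

Markov's inequality for polynomials states that $\sup|P'|\le(R^2/t)\sup|P|$ on $[-t,t]$ when $\deg P\le R$. Apply it to $F_k$ minus this Taylor polynomial, and use \eqref{eq_tail} once more to replace $Y_k'$ by $Y_k$. We obtain
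\begin{equation}\label{eq_der}
\Big|\partial_1F_k(0,t_2,t_3)-\ii\,\frac{\E[Y_k\zeta_k(t_2,t_3)]}{\E\zeta_k(t_2,t_3)}\Big|\le\ell^C\sqrt V\,\tau_k.
\end{equation}

\emph{Step 3: summation.} Define
$$F(t_2,t_3)=\sum_k\big(\partial_1F_k(0,t_2,t_3)-\partial_1F_k(0,0,t_3)\big),\qquad\Psi_k=\frac{\zeta_k(t_2,t_3)}{\E\zeta_k(t_2,t_3)}-\frac{\zeta_k(0,t_3)}{\E\zeta_k(0,t_3)}.$$
The variable $\Psi_k$ is centred, is bounded by $3$, and depends only on the times in $I_k'$. It also satisfies $\|\Psi_k\|_2\le C\|w_{I_k}\|_2$. By \eqref{eq_DP}, $|\E[(y-Y_k)\Psi_k]|\le C\eta$. The intervals $I_k'$ and $I_{k+2R+j}'$ are at distance at least $j$, so \eqref{eq_DP} also gives
$$\Big\|\sum_k\Psi_k\Big\|_2^2\le(4R+3)\sum_k\|\Psi_k\|_2^2+C\delta\le CRV.$$
Since $\sum_k\tau_k\le(2R+3)\delta$, it follows from \eqref{eq_der} that, on $[-\epsilon/3,\epsilon/3]^2$,
$$|F|\le\|y\|_2\Big\|\sum_k\Psi_k\Big\|_2+\ell^C\sqrt V\le\ell^CV.$$
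A connected tuple of length at most $R$ that meets $I_k$ lies in $I_k'$. Therefore $\partial_{t_2}\partial_{t_3}^{r-2}F(0,0)=\ii^r\tk(y,w,x,\dots,x)$. We conclude by applying Markov's inequality $r-1$ times.
\end{proof}

\begin{lemma}\label{lem_tensor}
Let $T$ be a symmetric matrix with $\|T\|_{\mathrm{op}}\le1$ and $T\Sigma T\preceq VI$, where $V\ge1$. Then $|(T^{\otimes r}\kappa_r)[\theta]|\le\ell^{Cr}V|\theta|$ for all $\theta\in\R^d$ and $3\le r\le R$.
\end{lemma}

\begin{proof}
Replacing $u_i$ by $Tu_i$, we may assume that $T=I$. We also take $|\theta|=1$.

\emph{Step 1: halving the rank.} Let $P$ be an orthogonal projection of rank $\varrho\ge1$. Partition $(0,m]$ from left to right, closing an interval $I$ as soon as $\E|Pu_I|^2\ge8$. Call the intervals $I_1,\dots,I_N$. Their initial segments $J$ satisfy $\E|Pu_J|^2\le16$. Put $\mathcal C=\sum_k\operatorname{Cov}(Pu_{I_k})$.

Only $N-1$ pairs of adjacent times lie in different intervals. So \eqref{eq_DP} gives
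$$\operatorname{tr}\mathcal C\le\E|PS|^2+2(N-1)+20\delta\le\varrho V+\tfrac14\operatorname{tr}\mathcal C+1,$$
and hence $\operatorname{tr}\mathcal C\le3\varrho V$. Let $P'$ be the spectral projection of $\mathcal C$ on $(6V,\infty)$, and let $Q=P-P'$. Then $P'$ has rank at most $\varrho/2$, and $Q\mathcal CQ\preceq6VI$.

Start from the identity and iterate $P\mapsto P'$. We reach $0$ within $C\ell$ steps. At each step,
$$P^{\otimes(r-1)}-(P')^{\otimes(r-1)}=\sum_{i=0}^{r-2}(P')^{\otimes i}\otimes Q\otimes P^{\otimes(r-2-i)}.$$
Since $\kappa_r[\theta]$ is symmetric, it suffices to prove that $A=(Q\otimes P^{\otimes(r-2)})\kappa_r[\theta]$ satisfies $|A|\le\ell^{Cr}V$.

\emph{Step 2: a Gaussian direction.} Consider the random vector $\mathbf a(Z)=A[\cdot,Z,\dots,Z]$. Its highest Hermite component shows that $\E|\mathbf a|^2\ge|A|^2$. Also, $\E|\mathbf a|^4\le9^r(\E|\mathbf a|^2)^2$. Call a value of $Z$ good if, for all $i$ and all initial segments $J$ of the $I_k$,
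$$\|\langle PZ,u_i\rangle\|_{2R}\le\ell^2/e,\qquad\|\langle PZ,u_J\rangle\|_2\le\ell^2,$$
where the norms are computed with $Z$ fixed. As functions of $Z$, these $2m$ quantities have $L^{2R}$ norm at most $4\sqrt{2R}$, by Minkowski's inequality. So $Z$ is good outside a set of probability at most $2m(C/\ell)^{2R}\le9^{-R}/4$. By Cauchy--Schwarz, that set carries at most half of $\E|\mathbf a|^2$. It remains to bound $|\mathbf a(Z)|$ for good $Z$.

Fix a good $Z$ and a unit vector $e'$ in the range of $Q$. Put
$$y_i=\langle\theta,u_i\rangle,\qquad w_i=\langle e',u_i\rangle,\qquad x_i^0=\ell^{-2}\langle PZ,u_i\rangle,\qquad x_i=x_i^0\mathbf 1\{|x_i^0|\le1\}.$$
Then $\langle e',\mathbf a(Z)\rangle=\ell^{2(r-2)}\tk(y,w,x^0,\dots,x^0)$. We have $\|x_i^0\|_{2R}\le1/e$, and so $\|x_i-x_i^0\|_2\le e^{-R}$. By H\"older's inequality and the moment--cumulant formula, replacing $x^0$ by $x$ changes the cumulant by at most $m\ell^{Cr}e^{-R}$. The sequences $y_i,w_i,x_i$ satisfy the hypotheses of Lemma \ref{lem_scalar}, which completes the proof.
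\end{proof}

We can now prove the theorem. Let $\lambda=\ell^{C_0}$, where the absolute constant $C_0$ is large compared with the constant in Lemma \ref{lem_tensor}, and $\lambda\ge(q+1)/\epsilon^2$. For $s\in[0,1]$, put
$$\Gamma_s=(1-s)\kappa_2+\lambda I,\qquad t_s=\max\{1-s,m^{-2}\}.$$
By \eqref{eq_k2}, $\Gamma_s\succeq(1-s)\Sigma+(\lambda/2)I$.

\subsection*{The velocity field}
Fix $s$. Let $\Pi_j$ be the spectral projection of $\Gamma_s$ on $[b_j,\infty)$, where $b_j=2^{j-1}\lambda$. Then $\Pi_0=I$, and $\Pi_j=0$ for $j>C\ell$. For $3\le r\le R$, define
$$\kappa_r'=\sum_j\sum_{i=0}^{r-1}\big((\Pi_j-\Pi_{j+1})\otimes\Pi_{j+1}^{\otimes i}\otimes\Pi_j^{\otimes(r-1-i)}\big)\kappa_r,\qquad A_r=\big(I\otimes(\Gamma_s^{-1/2})^{\otimes(r-1)}\big)\kappa_r'.$$
Telescoping $\Pi_j^{\otimes r}-\Pi_{j+1}^{\otimes r}$ shows that the symmetrisation of $\kappa_r'$ is $\kappa_r$. We have merely moved the direction of smallest variance into the first position.

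The matrix $T=b_j^{1/2}\Gamma_s^{-1/2}\Pi_j$ satisfies the hypotheses of Lemma \ref{lem_tensor} with $V=b_j/t_s$, because $(1-s)\Sigma\preceq\Gamma_s$ and $\Sigma\preceq m^2I$. For $|\theta|\le1$, we can write $(\Pi_j-\Pi_{j+1})\theta=T\theta'$ with $|\theta'|\le\sqrt2$. Each term of $A_r[\theta]$ thus has norm at most $\sqrt2\,b_j^{-(r-1)/2}\ell^{Cr}b_j/t_s$. Since $r\ge3$ and $b_j\ge\lambda/2$,
\begin{equation}\label{eq_A}
|A_r[\theta]|\le\ell^{Cr}\lambda^{-(r-3)/2}/t_s,
\end{equation}
with $C$ independent of $C_0$. Define the random vector
$$\Phi_s=\sum_{r=3}^R\frac{s^{r/2-1}}{2(r-1)!}A_r[\cdot,H_{r-1}(Z)].$$
If $f$ is bounded and Lipschitz and $F(x)=\E f(x+\Gamma_s^{1/2}Z)$, Gaussian integration by parts gives
\begin{equation}\label{eq_flux}
\sum_{r=3}^R\frac{s^{r/2-1}}{2(r-1)!}\langle\kappa_r,\nabla^rF(x)\rangle=\E\langle\nabla f(x+\Gamma_s^{1/2}Z),\Phi_s\rangle.
\end{equation}
By \eqref{eq_A} and the choice of $C_0$, every $\theta\in\Theta$ satisfies
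$$\|\langle\theta,\Phi_s\rangle\|_R\le\sum_{r=3}^RR^{(r-1)/2}|A_r[\theta]|\le\rho(s)/e,\qquad\rho(s)\coloneqq\ell^{C_1}/t_s,$$
for an absolute constant $C_1$. Summing $R$th moments over $\Theta$, we find that
\begin{equation}\label{eq_speed}
\E\big[\|\Phi_s\|_\Theta\mathbf 1\{\|\Phi_s\|_\Theta>\rho(s)\}\big]\quad\text{is negligible.}
\end{equation}
Put $\omega(s)=\int_0^s\rho$. Then $1\le\omega(1)\le\ell^C$.

\subsection*{The interpolation}
If $|f|\le1$, then $|\nabla^r\E f(x+\sqrt\lambda Z)|\le\sqrt{r!}\,\lambda^{-r/2}\le\epsilon^r$ for $r\le q+1$. With $\nu$ from Lemma \ref{lem_stein}, define a signed measure $\sigma_s$ by
$$\sigma_s(f)=\nu\big(x\mapsto\E f(\sqrt s\,x+\sqrt\lambda Z)\big).$$
It is within $12\delta$, in total variation norm, of the law of $\sqrt sS+\sqrt\lambda Z$, with $Z$ independent of $S$. In particular, its negative part has mass at most $12\delta$.

Let $A\subset\R^d$ be closed and nonempty, and let $d_A$ be the distance to $A$ in the norm $\|\cdot\|_\Theta$. Almost everywhere, $|\langle\nabla d_A,x\rangle|\le\|x\|_\Theta$ for all $x$. Choose a smooth nonincreasing $\varphi$ that equals $1$ on $(-\infty,\omega(1)]$ and $0$ on $[2\omega(1),\infty)$, with $|\varphi'|\le2/\omega(1)$. Put
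$$f_s=\varphi(d_A+\omega(s)),\qquad F_s(x)=\E f_s(x+\Gamma_s^{1/2}Z),\qquad g_s(x)=\E F_s(\sqrt s\,x+\sqrt\lambda Z).$$
The function $s\mapsto\nu(g_s)=\sigma_s(F_s)$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$. Apart from the term that comes from $\partial_sf_s$, its derivative is
$$\frac1{2s}\,\nu\big(\langle x,\nabla g_s\rangle-\langle\kappa_2,\nabla^2g_s\rangle\big).$$
Each $s^{-1/2}\partial_lg_s$ is a test function of order $q$. By Lemma \ref{lem_stein},
$$\nu(\langle x,\nabla g_s\rangle)=\sum_{r=2}^R\frac{\nu(\langle\kappa_r,\nabla^rg_s\rangle)}{(r-1)!}+s^{1/2}\cdot\text{negligible}.$$
The term $r=2$ cancels, and $\nu(\langle\kappa_r,\nabla^rg_s\rangle)=s^{r/2}\sigma_s(\langle\kappa_r,\nabla^rF_s\rangle)$. Writing $x'=x+\Gamma_s^{1/2}Z$ and using \eqref{eq_flux}, we arrive at
$$\frac d{ds}\sigma_s(F_s)=\int\E\Big[\varphi'\big(d_A(x')+\omega(s)\big)\big(\rho(s)+\langle\nabla d_A(x'),\Phi_s\rangle\big)\Big]\sigma_s(dx)+s^{-1/2}\cdot\text{negligible}.$$
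When $\|\Phi_s\|_\Theta\le\rho(s)$, the expression in brackets lies in $[-4\rho(s)/\omega(1),0]$. On this event, only the negative part of $\sigma_s$ can make a positive contribution. The complementary event is handled by \eqref{eq_speed}. Integrating over $s$ gives $\sigma_1(F_1)\le\sigma_0(F_0)+C\delta$.

Let $W_1=S+\sqrt{2\lambda}Z$ and $W_0\sim N(0,\kappa_2+2\lambda I)$. Since $f_1\ge\mathbf 1_A$ and $f_0\le\mathbf 1\{d_A\le2\omega(1)\}$, we have shown that
$$\Pp[W_1\in A]\le\Pp[d_A(W_0)\le2\omega(1)]+C\delta\qquad\text{for all closed }A.$$
By Strassen's theorem \cite{Str}, these inequalities imply the existence of a coupling with $\Pp[\|W_1-W_0\|_\Theta>2\omega(1)]\le C\delta$.

By \eqref{eq_k2}, we may write $W_0=G+Z'$, where $G\sim N(0,\Sigma)$ and $Z'$ is an independent centred Gaussian vector with covariance at most $3\lambda I$. Both $Z'$ and $\sqrt{2\lambda}Z$ have $\|\cdot\|_\Theta$ at most $3\ell\sqrt\lambda$ outside an event of negligible probability. Gluing the joint laws of $(S,W_1)$, $(W_1,W_0)$ and $(W_0,G)$ gives $\Pp[\|S-G\|_\Theta>\ell^C]\le C\delta$. Multiplying by $L$ proves \eqref{eq_main}. \qed

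\section{Proofs for Section \ref{sec_app}}

\begin{proof}[Proof of Theorem \ref{thm_box}]
We use the dyadic factorisation of boxes, familiar from discrepancy theory \cite{MNT}. Append a coordinate equal to $1$ to each $Y_i$, and add the corresponding unit vector $\theta_0$ to $\Theta$. Let $\bar P$ be the average law of the $W_i$. Partition each coordinate axis into at most $2M^4+1$ intervals, called cells, each of which is a single point or has marginal $\bar P$-mass at most $M^{-4}$. A grid box is a box whose sides are unions of cells. There are at most $M^{10p}$ of them.

Number the cells on each axis in order. Let $e(w)$ be the indicator vector of those products of dyadic intervals of cells that contain $w$. Then $|e(w)|^2\le(C\log M)^p$. A grid box $A$ is a disjoint union of at most $(C\log M)^p$ such products. So $\mathbf 1_A(w)=\langle e(w),c_A\rangle$ with $|c_A|^2\le(C\log M)^p$.

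Apply Theorem \ref{thm_main}, with $M^{10p+2}$ in place of $M$, to the centred and normalised vectors $e(W_i)\otimes Y_i$ and the normalised directions $c_A\otimes\theta$. Using independent normal variables, extend the resulting Gaussian family to a process $\mathbb B$ with the covariance of $\mathbb S$. The maximum $\Delta_0$ of $|\mathbb S-\mathbb B|$ over grid boxes and $\theta$ satisfies the asserted tail bound.

Every box $A$ lies between two grid boxes $A^-\subset A^+$, the first possibly empty, with $\bar P(A^+\setminus A^-)\le2pM^{-4}$. We have $\operatorname{Var}\mathbb B(g,\theta)\le n^2\bar Pg^2$, and boxes form a VC class. Dudley's entropy bound and Gaussian concentration \cite[Sections 2.2, 2.6 and A.2]{vdVW} therefore show that, for a separable version,
$$\Delta_1\coloneqq\max_\theta\ \sup\big\{|\mathbb B(\mathbf 1_A,\theta)-\mathbb B(\mathbf 1_{A'},\theta)|:\ A,A'\text{ boxes},\ \bar P(A\triangle A')\le2pM^{-4}\big\}$$
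is at most $1$ with probability at least $1-C_p/M$. Moreover,
$$|\mathbb S(\mathbf 1_A,\theta)-\mathbb S(\mathbf 1_{A^-},\theta)|\le\mathbb S(\mathbf 1_{A^+\setminus A^-},\theta_0)+4pnM^{-4}\le2\Delta_0+\Delta_1+p.$$
Hence $|\mathbb S-\mathbb B|\le\Delta\coloneqq3\Delta_0+2\Delta_1+p$ on all boxes. The bound extends to absolutely convex combinations by linearity. It extends to each pointwise limit of these because both processes then converge in $L^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_lower}]
Let $L=\lfloor n^{1/(a+1)}\rfloor$ and $\pi=L^{-a}/2$. Cut the sample into independent blocks of length $L$. With probability $\pi$, a block repeats a single uniform value. Otherwise it consists of independent uniform values.

Clearly $\alpha(i)=0$ for $i\ge L$. At most one block straddles a given cut, and the two sides of the cut are independent given that this block is of the second kind. Conditioning on its kind gives $\alpha(i)\le\pi/4+\pi\le i^{-a}$ for $i<L$.

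Some full block is constant with probability at least $1-\exp(-\pi\lfloor n/L\rfloor)\ge1-e^{-1/4}>1/5$. On this event, $x\mapsto S_n(x,1;h)$ almost surely has a jump of size at least $L/\sqrt{nh}$. Its mean is continuous. The Gaussian process $B_n(\cdot,1;h)$ has a continuous version, since the variance of an increment is at most a constant, depending on $n$ and $h$, times its length. The error is therefore at least half the jump.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_EM}]
For an interval $J\subset[0,1]$, the covariance of $\mathbf 1_J(X_i)$ and $\mathbf 1_J(X_{i+j})$ is $O(\min\{|J|^2,j^{-2}\})$ for $j\ge1$. So $\operatorname{Var}\mathbb B(\mathbf 1_J,1)=O(n|J|)$. The usual modulus of continuity for Gaussian processes \cite{GRR} then gives
$$\sup_J\frac{|\mathbb B(\mathbf 1_J,1)|}{\sqrt{n|J|\log(e/|J|)}}=O_{\Pp}(1).$$
Apply the second part of Corollary \ref{cor_local} with $p=1$, $M=n$ and $\beta=1/\log n$. Then $\pi_n\to0$ and $r_n/\sqrt{na_n}\to0$, and the result follows.
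\end{proof}

\end{document}
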